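# The size of finite support dual solutions in infinite monotropic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Luc and Volle proved that a feasible countable monotropic problem with compact domains and nonnegative, summably bounded costs has no duality gap when the dual variable has finite support. We determine how large this support must be for a given accuracy. Suppose that the variables are scalar, that the $i$th cost lies between $0$ and $a_i$ on a domain lying between $[-1,1]$ and $[-\rho,\rho]$, and that the dual subspace has circuit imbalance at most $\kappa$. Then $O(\kappa\rho nm)$ nonzero dual components give accuracy $2\varepsilon$, where $n$ and $m$ are the first indices with $\sum_{i>n}a_i\le\varepsilon$ and $\sum_{i>m}a_i\le m\varepsilon$. For every positive nonincreasing summable sequence $(a_i)_i$ and every small $\varepsilon$, we construct a problem in this class that needs $\Omega(\kappa\rho nm)$ components for accuracy $\varepsilon/128$. If the assumption involving either $\rho$ or $\kappa$ is dropped, no bound exists. For $a_i=i^{-\alpha}$ we also find the exact worst-case exponent for flows on $\mathbb Z^d$, $d\ge2$.

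**Keywords** Monotropic optimization · Finite support dual · Lower bound · Circuit imbalance · Minimum cost flow · Infinite network

**Mathematics Subject Classification** 90C25 · 90C35 · 90C46

## 1 Introduction

A countably infinite monotropic problem and its finite support dual read

$$
(P)\quad \inf_{x\in K}\ \sum_{i=1}^\infty f_i(x_i),\qquad\qquad (D)\quad \sup_{y\in K^\perp}\ -\sum_{i=1}^\infty f_i^*(y_i),
$$

where the $f_i$ are convex functions on $\mathbb R$, $K$ is a closed subspace of $\mathbb R^{\mathbb N}$, and $K^\perp$ consists of the finitely supported sequences orthogonal to $K$. The finite dimensional theory is due to Rockafellar [18]. Infinite sums were studied by Burachik and Majeed [2] and by Ghate [5], and infinite networks by Nourollahi and Ghate [14]. The dual variables in [5] may have infinite support. Luc and Volle [11] showed that finite support suffices: $\min(P)=\sup(D)$ whenever $(P)$ is feasible and the $f_i$ are lower semicontinuous, have compact domains, and satisfy $0\le f_i\le a_i$ there with $\sum_i a_i<+\infty$. They point out the relevance of this fact to computation.

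The result of [11] does not say how many nonzero components are needed. Other work on finite support and related duals [1,6,7] likewise concerns the absence of a gap and attainment. Truncation schemes with error bounds exist for certain countable linear programs [9], but we know of no sharp estimate for the support of approximate solutions of $(D)$.

Our aim is to find out how far the theorem of Luc and Volle can be made quantitative. Let $N(\varepsilon)$ be the least number of nonzero components of an $\varepsilon$-optimal solution of $(D)$. Under the hypotheses of [11] alone, $N(\varepsilon)$ can grow arbitrarily fast, however quickly the $a_i$ decrease. We therefore introduce two parameters. We assume that all domains contain $[-1,1]$ and are contained in $[-\rho,\rho]$, and that the circuit imbalance of $K^\perp$ is at most $\kappa$. For networks one has $\kappa=1$.

For nonincreasing $(a_i)_i$ and small $\varepsilon$, we show that the worst case of $N(\varepsilon)$ is then

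$$\kappa\rho\, n(\varepsilon)\,m(\varepsilon),$$

up to absolute constant factors in the size and in the accuracy. Here $n(\varepsilon)$ is the number of costs that cannot be neglected, and $m(\varepsilon)$ is a second index, defined in (1). For $a_i=i^{-\alpha}$ with $\alpha>1$ and fixed $\kappa,\rho$, we obtain the worst-case orders

$$
\varepsilon^{-\frac1{\alpha-1}-\frac1\alpha}\quad\text{in general},\qquad\quad \varepsilon^{-\frac1{\alpha-1}-\frac1{(d-1)\alpha+1}}\quad\text{for flows on }\mathbb Z^d,\ d\ge2 .
$$

The upper bounds rest on a sparsification lemma. It plays the role of Maurey's approximate Carathéodory theorem [12,15], but its error decreases like the reciprocal of the support size instead of the reciprocal of the square root. For $\kappa=1$ such a lemma can be obtained by rounding, using the Hoffman–Kruskal theorem [8]. For general $\kappa$ there need not be a lattice to round to, and we use a variational argument. The idea of deducing sparsity from second order conditions for a concave penalty is known from sparse regression [3]. For elementary vectors and circuit imbalance we rely on [4,16].

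Section 2 fixes the hypotheses. Section 3 proves the sparsification lemma, and Sect. 4 derives the upper bound. Section 5 contains the matching construction. In Sect. 6 we turn to minimum cost flows, show that neither additional hypothesis can be omitted, and treat the lattice.

## 2 Preliminaries

Throughout, $\mathbb N=\{1,2,\dots\}$, $(a_i)_i$ is a summable sequence of positive numbers, and $\kappa,\rho\ge1$. For $\varepsilon>0$ we set $T(k):=\sum_{i>k}a_i$ and

$$
n(\varepsilon):=\min\{k\ge1:T(k)\le\varepsilon\},\qquad m(\varepsilon):=\min\{k\ge1:T(k)\le k\varepsilon\}. \tag{1}
$$

Clearly $m(\varepsilon)\le n(\varepsilon)$. We denote by $K_r$ the projection of $K$ onto the first $r$ coordinates. Its orthogonal complement $K_r^\perp$ is identified with the set of vectors of $K^\perp$ supported in $\{1,\dots,r\}$.

A nonzero vector of a subspace $L$ is *elementary* if its support is minimal among the supports of nonzero vectors of $L$. A vector $z$ is *$\kappa$-balanced* if $|z_i|\le\kappa|z_j|$ for all $i,j\in\operatorname{supp}z$. The subspace $L$ has *circuit imbalance at most $\kappa$* if all its elementary vectors are $\kappa$-balanced. This property passes to the subspace of vectors of $L$ vanishing on a given set of coordinates.

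We say that $z$ *conforms* to $y$ if $z_i\in\mathbb R_+y_i$ for all $i$. Every vector of a subspace of $\mathbb R^r$ is a finite sum of elementary vectors of that subspace conforming to it ([16]; see also Lemma 2.1 [4]).

We shall use the following hypotheses.

**(H1)** *Each $f_i$ is proper convex and lower semicontinuous, its domain is compact and contains $0$, and $0\le f_i\le a_i$ on this domain.*

**(H2)** *$[-1,1]\subset\operatorname{dom}f_i\subset[-\rho,\rho]$ for every $i$.*

**(H3)** *$K^\perp$ has circuit imbalance at most $\kappa$.*

Under (H1), Proposition 4 and Theorem 4 of [11] state that the minima below are attained and

$$
\lim_{r\to\infty}\ \min_{x\in K_r}\sum_{i=1}^rf_i(x_i)=\min(P)=\sup(D). \tag{2}
$$

For $y\in K^\perp$ and $\varepsilon>0$ we define

$$
\operatorname{gap}(y):=\min(P)+\sum_{i=1}^\infty f_i^*(y_i)\ge0,\qquad N(\varepsilon):=\min\{|\operatorname{supp}y|: y\in K^\perp,\ \operatorname{gap}(y)\le\varepsilon\}.
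$$

The series converges because $-a_i\le f_i^*(0)\le0$, and $N(\varepsilon)$ is finite by (2).

**Remark 1** A substitution $x=\hat x+\delta x'$ with $\hat x\in K$ and $\delta>0$ does not change $N(\varepsilon)$. Thus (H2) is a normalized form of the requirement that the domains have bounded lengths and that some feasible point stays uniformly away from their endpoints.

**Remark 2** Assume (H1) and (H2), and normalize the costs so that $\min f_i=0$. For a finite set $J$, let $(P_J)$ be the problem of minimizing $\sum_{i\in J}f_i(x_i)$ over $K$. By Fenchel duality (Theorem 31.1 [17]), its value is the maximum of the objective of $(D)$ over the vectors supported in $J$. Hence $N(\varepsilon)$ is also the least number of variables with which the truncation method of [5,11] reaches accuracy $\varepsilon$, when the variables are ordered in the best possible way.

**Remark 3** Let $K$ be the space of circulations of a countable, locally finite directed network. It is the annihilator of the space of gradients

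$$(\nabla p)_{(v,v')}:=p(v')-p(v)$$

of finitely supported functions $p$ on the nodes. Since $\mathbb R^{\mathbb N}$ is the algebraic dual of the space of finitely supported sequences, $K^\perp$ is exactly this space of gradients. Decomposing $p$ by its level sets expresses $\nabla p$ as a finite sum of vectors $c\nabla\mathbf 1_U$ conforming to it. The sets $U$ are finite and belong to the two chains $\{p\ge t\}$, $t>0$, and $\{p\le t\}$, $t<0$. An elementary vector is proportional to any nonzero term of its decomposition, so (H3) holds with $\kappa=1$. This description of tensions by cuts is classical for finite networks [13,18].

## 3 Sparse approximation in a subspace

In this section $L$ is a subspace of $\mathbb R^r$ with circuit imbalance at most $\kappa$. We first show that one group of coordinates cannot be much smaller than another, in mean square, throughout $L$. The estimate does not depend on the dimension.

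**Lemma 1** *Let $E,F$ be nonempty sets of coordinates, and suppose that some vector of $L$ has no zero component in $E$. Then there is $z\in L$ such that $z_E\neq0$ and*

$$
\frac1{|F|}\sum_{i\in F}z_i^2\ \le\ \frac{36\kappa^2}{|E|}\sum_{k\in E}z_k^2 .
$$

*Proof* If some $z\in L$ satisfies $z_F=0$ and $z_E\ne0$, we are done. Otherwise $z_E$ is a linear function of $z_F$ on $L$. Consider

$$
\Phi(z):=\frac1{|E|}\sum_{k\in E}\log|z_k|-\frac1{2|F|}\sum_{i\in F}z_i^2 .
$$

As a function of $z_F$, it is upper semicontinuous, is not identically $-\infty$, and tends to $-\infty$ at infinity. Let $z$ maximize it on $L$. Then $z_k\ne0$ for $k\in E$. Since $t\mapsto\Phi(tz)$ is maximal at $t=1$, we have $|F|^{-1}\sum_{i\in F}z_i^2=1$.

Write $z=\sum_l\mu_lg^l$, where $\mu_l>0$ and the $g^l$ are elementary vectors conforming to $z$, scaled so that their nonzero components have moduli in $[1,\kappa]$. For every coordinate $i$,

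$$
\sum_{l:\,g_i^l\ne0}\mu_l\le|z_i|,\qquad \sum_l\mu_l(g_i^l)^2\le\kappa|z_i|. \tag{3}
$$

By maximality,

$$
\sum_l\mu_l\big(\Phi(z-tg^l)-\Phi(z)\big)\le0\quad\text{for all }t. \tag{4}
$$

We average (4) over $t\in[0,1/\kappa]$. By (3) and the inequality $|F|^{-1}\sum_{i\in F}|z_i|\le1$, the quadratic part of $\Phi$ contributes

$$
\frac1{|F|}\sum_{i\in F}\Big(tz_i^2-\frac{t^2}2\sum_l\mu_l(g_i^l)^2\Big)\ge t-\frac{\kappa t^2}2 ,
$$

and the average of the right hand side is $1/(3\kappa)$.

For the logarithmic part, note that $b^{-1}\int_0^b\log|1-s|\,ds$ is at least $-1$ for $0<b\le1$ and at least $-2/b$ for $b\ge1$. Hence the average of $\log|1-tg_k^l/z_k|$ is at least $-2$, and it is zero when $g_k^l=0$. By (3), the logarithmic part contributes at least $-2|E|^{-1}\sum_{k\in E}|z_k|$.

It follows that $|E|^{-1}\sum_{k\in E}|z_k|\ge1/(6\kappa)$. The Cauchy–Schwarz inequality finishes the proof. □

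**Lemma 2** *Let $1\le n\le r$ and $S,W>0$, and let $w\in L$ satisfy $\sum_{k>n}|w_k|\le W$. Then there is $v\in L$ such that*

- (i) *$v_k\in\mathbb R_+w_k$ for all $k>n$;*
- (ii) *$v_k\ne0$ for at most $3S$ indices $k>n$;*
- (iii) *$\sum_{i\le n}|v_i-w_i|\le11\kappa nW/S$.*

*Proof* After changing signs of coordinates, we may assume $w_k\ge0$ for $k>n$. Put $h:=W/S$, $\lambda:=36\kappa^2n/S$ and

$$
\psi(t):=\begin{cases}3ht-t^2&\text{if }0\le t\le h,\\ ht+h^2&\text{if }t\ge h.\end{cases}
$$

This function is concave and satisfies $ht\le\psi(t)\le3ht$. Let $v$ minimize the continuous coercive function

$$
\Psi(v):=\sum_{i\le n}(v_i-w_i)^2+\lambda\sum_{k>n}\psi(v_k)
$$

over the closed cone of vectors of $L$ satisfying (i). Then

$$
\Psi(v)\le\Psi(w)\le3\lambda h^2S=108\kappa^2nh^2 .
$$

This gives (iii) by the Cauchy–Schwarz inequality. Since $\psi(t)\ge2h^2$ for $t\ge h$, it also shows that $v_k\ge h$ for at most $3S/2$ indices $k>n$.

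It remains to bound the size of $E:=\{k>n:0<v_k<h\}$, which we may suppose nonempty. Apply Lemma 1 with $F=\{1,\dots,n\}$ to the subspace

$$\{z\in L: z_k=0\text{ whenever }k>n\text{ and }v_k=0\},$$

which contains $v$. Let $z$ be the resulting vector. For small $t>0$ both $v+tz$ and $v-tz$ satisfy (i). By minimality of $v$ and concavity of $\psi$,

$$
0\le\frac{\Psi(v+tz)+\Psi(v-tz)-2\Psi(v)}{2t^2}\le\sum_{i\le n}z_i^2-\lambda\sum_{k\in E}z_k^2\le\lambda\Big(\frac S{|E|}-1\Big)\sum_{k\in E}z_k^2 .
$$

As $z_E\ne0$, we obtain $|E|\le S$, and (ii) follows. □

## 4 Upper bound on the support

In this section we assume (H1)–(H3), fix $\varepsilon>0$ and write $n=n(\varepsilon)$. We begin with an approximate dual solution whose support is not controlled.

**Lemma 3** *There are $r\ge n$, $x\in K_r\cap[-\rho,\rho]^r$ and $\bar y\in K_r^\perp$ with the following properties.*

- (i) *$|\bar y_i|\le x_i\bar y_i+a_i$ for all $i\le r$.*
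- (ii) *If $y\in K_r^\perp$ and $y_k\in\mathbb R_+\bar y_k$ for all $k>n$, then*
$$\operatorname{gap}(y)\le\tfrac32\varepsilon+2\rho\sum_{i\le n}|y_i-\bar y_i| .$$

*Proof* Let $g_i:=f_i$ for $i\le n$, and let $g_i$ be the indicator function of $\operatorname{dom}f_i$ for $i>n$. Replacing $(f_i)_i$ by $(g_i)_i$ lowers the optimal value by at most $T(n)\le\varepsilon$. By (2) applied to $(g_i)_i$, there is $r\ge n$ such that

$$
\min_{x\in K_r}\sum_{i\le r}g_i(x_i)\ge\min(P)-\tfrac32\varepsilon .
$$

Let $x$ attain this minimum. The origin is interior to the domain of the objective, so Fenchel duality provides $\bar y\in K_r^\perp$ with $\bar y_i\in\partial g_i(x_i)$ for all $i\le r$. The subgradient inequality at the points $\pm1$ gives

$$\pm\bar y_i\le x_i\bar y_i+g_i(\pm1)-g_i(x_i)\le x_i\bar y_i+a_i,$$

which is (i).

Set $G_i(t):=g_i(x_i)+g_i^*(t)-x_it$ for $i\le r$. This function vanishes at $\bar y_i$ and is $2\rho$-Lipschitz. For $i>n$ it is positively homogeneous, hence vanishes on $\mathbb R_+\bar y_i$. We have $f_i^*\le g_i^*$ for all $i$, $g_i^*(0)=0$ for $i>r$, and $\sum_{i\le r}x_iy_i=0$. Therefore

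$$\operatorname{gap}(y)\le\tfrac32\varepsilon+\sum_{i\le r}G_i(y_i),$$

and (ii) follows. □

The next lemma shows that, in a decomposition of $\bar y$, the terms with large support have small total mass outside the first $m$ coordinates. Their sum can therefore be sparsified.

**Lemma 4** *Let $1\le m\le n$. Write $\bar y$ as a finite sum of $\kappa$-balanced vectors of $K_r^\perp$ conforming to $\bar y$, and call a term short if its support has at most $3\kappa\rho m$ elements. Suppose that $u\in K_r^\perp$ conforms to $\bar y$ and has the same first $n$ components as the sum of the short terms. Then*

$$
N(2\varepsilon)\le n+|\operatorname{supp}u|+264\,\kappa\rho\,n\,T(m)/\varepsilon .
$$

*Proof* For each term $z$ write $z_i=\theta_i(z)\bar y_i$, with $\theta_i(z)=0$ if $\bar y_i=0$. Then $\theta_i(z)\ge0$ and $\sum_z\theta_i(z)\le1$. Multiply the inequality of Lemma 3(i) by $\theta_i(z)$ and sum over $i>m$. Since $z$ is orthogonal to $x$, we get

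$$
\sum_{i>m}|z_i|\le-\sum_{i\le m}x_iz_i+\sum_{i>m}\theta_i(z)a_i\le\rho m\|z\|_\infty+\sum_{i>m}\theta_i(z)a_i. \tag{5}
$$

If $z$ is not short, it has at least $2\kappa\rho m$ nonzero components of index greater than $m$, each of modulus at least $\|z\|_\infty/\kappa$. The left hand side of (5) is then at least $2\rho m\|z\|_\infty$, and so

$$\sum_{i>m}|z_i|\le2\sum_{i>m}\theta_i(z)a_i .$$

Consequently, the sum $w$ of the terms that are not short satisfies $\sum_{k>n}|w_k|\le W:=2T(m)$.

Apply Lemma 2 to $w$, with $L=K_r^\perp$ and $S=44\kappa\rho nW/\varepsilon$, and put $y:=u+v$. Then $y_k\in\mathbb R_+\bar y_k$ for $k>n$, and

$$
2\rho\sum_{i\le n}|y_i-\bar y_i|=2\rho\sum_{i\le n}|v_i-w_i|\le\varepsilon/2 .
$$

By Lemma 3(ii), $\operatorname{gap}(y)\le2\varepsilon$. Finally, $|\operatorname{supp}y|\le n+|\operatorname{supp}u|+3S$. □

**Theorem 1** *Under (H1)–(H3), for every $\varepsilon>0$ one has*

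$$N(2\varepsilon)\le268\,\kappa\rho\,n(\varepsilon)\,m(\varepsilon).$$

*Proof* Take $m=m(\varepsilon)$ and decompose $\bar y$ into elementary vectors conforming to it. By Carathéodory's theorem for cones in $\mathbb R^n$, some nonnegative combination $u$ of at most $n$ short terms has the same first $n$ components as the sum of all short terms. Then $|\operatorname{supp}u|\le3\kappa\rho nm$. Since $T(m)\le m\varepsilon$, Lemma 4 gives the result. □

## 5 Lower bound on the support

All our examples have costs of the form

$$
f_i(t)=\begin{cases}c_it+b_i|c_i|&\text{if }|t|\le b_i,\\+\infty&\text{else,}\end{cases} \tag{6}
$$

with $b_i>0$. The minimum of $f_i$ is $0$, and its maximum on the domain is $\|f_i\|:=2b_i|c_i|$. Given a feasible point $x$, we put

$$
\Delta_i(t):=f_i(x_i)+f_i^*(t)-x_it=b_i|t-c_i|-x_i(t-c_i).
$$

Note that $\Delta_i\ge0$ and $\Delta_i(0)\le\|f_i\|$.

**Lemma 5** *Suppose that $\sum_i\|f_i\|<+\infty$ and $\inf_{y\in K^\perp}\sum_i\Delta_i(y_i)=0$. Then $\operatorname{gap}(y)=\sum_i\Delta_i(y_i)$ for every $y\in K^\perp$.*

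*Proof* Since $x$ and $y$ are orthogonal,

$$\sum_i\Delta_i(y_i)=\Big(\sum_if_i(x_i)-\min(P)\Big)+\operatorname{gap}(y).$$

Both terms on the right are nonnegative. The first does not depend on $y$, so it is zero. □

We now describe a finite network, which we call a *block*. Its data are a real number $R\ge1$, positive numbers $\sigma_1,\dots,\sigma_s$ with sum $A$, and $M\ge1$ finite lists of positive numbers, each list with sum $A$. Put $q:=\lceil R/2\rceil$ and $B:=Mq$, and note that $q\le R$. Take the nodes $(j,k)$ with $0\le j\le s$ and $0\le k\le B$, and the following arcs with costs (6):

- *horizontal arcs* $(j,k-1)\to(j,k)$, with $b=R$ and $c=0$;
- *narrow arcs* $(j-1,k)\to(j,k)$ for $k\ge1$, with $b=1$ and $c=0$;
- *side arcs* $(j-1,0)\to(j,0)$, with $b=R$ and $c=\sigma_j/(2R)$;
- for $l=1,\dots,M$, a directed *return path* from $(s,lq)$ to $(0,lq)$ through new nodes. It has one arc for each entry $\beta$ of the $l$th list, with $b=R$ and $c=-\beta/(2R)$.

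The return paths can be drawn nested around one side of the grid, so the block is planar. Its degrees are at most four. The nonzero values of $\|f_i\|$ are the numbers $\sigma_j$ and the entries of the lists.

Define a feasible circulation $x$ as follows. Send $q$ units along the $l$th return path, distribute them along row $0$ to the columns $(l-1)q+1,\dots,lq$, send one unit along each of these columns, and collect them along row $s$. Thus $x=1$ on narrow arcs, $x=0$ on side arcs, and $|x|\le q-1\le R/2$ on horizontal arcs.

We call $j\in\{1,\dots,s\}$ *full* for $y$ if $y$ is nonzero on all $B$ narrow arcs between rows $j-1$ and $j$.

**Lemma 6** *The following assertions hold for a block.*

- (i) *There is a potential $p$ with $p(0,0)=0$ such that $\Delta_i((\nabla p)_i)=0$ on every arc.*
- (ii) *Every gradient $y$ satisfies $\sum_i\Delta_i(y_i)\ge\frac18\sum_{j\text{ not full}}\sigma_j$.*

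*Proof* Let $p=(\sigma_1+\dots+\sigma_j)/(2R)$ on row $j$, and let $p$ decrease by $\beta/(2R)$ along the return arc associated with $\beta$. This is consistent because each list has sum $A$. On narrow arcs $\nabla p\ge0$ and $\Delta_i(t)=|t|-t$. On all other arcs $\nabla p=c$. This proves (i).

For (ii), let $V_j$ be the sum of $|y_i|$ over the horizontal arcs of row $j$, and let $t_j$ be the value of $y$ on the $j$th side arc. If $j$ is not full, consider the cycle through that side arc, rows $j-1$ and $j$, and a narrow arc on which $y$ vanishes. Since $y$ is a gradient, $|t_j|\le V_{j-1}+V_j$. Hence

$$
\sum_{j\text{ not full}}\frac{\sigma_j}{2R}\le\sum_{j=1}^s\Big|t_j-\frac{\sigma_j}{2R}\Big|+2\sum_{j=0}^sV_j\le\frac4R\sum_i\Delta_i(y_i).
$$

The last inequality holds because $\Delta_i(t)=R|t-c_i|$ on side arcs and $\Delta_i(t)\ge R|t|/2$ on horizontal arcs. □

We can now show that Theorem 1 is sharp in all its parameters at once.

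**Theorem 2** *Let $(a_i)_i$ be nonincreasing, $\kappa,\rho\ge1$ and $0<\varepsilon<T(1)$. There is a problem with costs of the form (6) which satisfies (H1)–(H3) and*

$$
N(\varepsilon/128)\ge\frac{\kappa\rho\,n(\varepsilon)\,m(\varepsilon)}{384}.
$$

*If $\kappa=1$, it can be taken to be a circulation problem on a connected planar network with degrees at most four.*

*Proof* Write $n=n(\varepsilon)$, $m=m(\varepsilon)$, $A:=\varepsilon/8$ and $R:=\kappa\rho$. We have $n\ge2$. We shall use the inequalities

$$
\sum_{i\text{ odd}}t_i\ge\frac12\sum_{i\ge1}t_i,\qquad\sum_{i\text{ even}}t_i\ge\frac12\sum_{i\ge2}t_i, \tag{7}
$$

valid for every nonincreasing nonnegative sequence $(t_i)_i$.

*Claim 1. There are finitely many numbers $0<\sigma_j\le\min\{a_{2j},\varepsilon/n\}$ with sum $A$.*

We have $\sum_i\min\{a_i,\varepsilon/n\}\ge\varepsilon$. Indeed, if $a_n\ge\varepsilon/n$, the first $n$ terms suffice. Otherwise the terms with $i\ge n$ add up to $T(n-1)>\varepsilon$. By (7), the terms of even index add up to at least $(\varepsilon-\varepsilon/n)/2\ge\varepsilon/4>A$. We take finitely many of them and scale them down.

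*Claim 2. There are $M\ge m/12$ disjoint finite sets of odd indices, and numbers $0<\beta_i\le a_i$, such that the $\beta_i$ add up to $A$ on each set.*

We have $\sum_i\min\{a_i,\varepsilon\}\ge m\varepsilon/2$. If $a_m\ge\varepsilon$, the first $m$ terms suffice. Otherwise the terms with $i\ge m$ add up to $T(m-1)$, which exceeds $(m-1)\varepsilon$ when $m\ge2$ and exceeds $\varepsilon$ when $m=1$.

Put $t_i:=\min\{a_i,A\}\ge\frac18\min\{a_i,\varepsilon\}$. By (7), $\sum_{i\text{ odd}}t_i\ge mA/4$. This sum also exceeds $A$: either $t_1=A$, or $t_i=a_i$ for all $i$ and the sum is at least $T(0)/2>A$.

Run through the odd indices in order, closing a group as soon as its sum reaches $A$. We obtain $M\ge1$ closed groups, each with sum less than $2A$, and a remainder with sum at most $A$. Thus $3M\ge2M+1\ge m/4$. Scaling down the $t_i$ in each closed group proves the claim.

Form the block with these data. Attach at $(0,0)$ an infinite path with $b=R$, $c=0$ and $x=0$. Give the $j$th side arc the index $2j$ and the return arc associated with $\beta_i$ the index $i$. Assign the remaining indices to the arcs of zero cost. Then (H1) holds, and Lemma 5 applies by Lemma 6(i).

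We have $B\ge Rm/24$. If $y\in K^\perp$ and $|\operatorname{supp}y|<Rnm/384$, then fewer than $n/16$ indices $j$ are full. The corresponding $\sigma_j$ add up to less than $\varepsilon/16$. By Lemma 6(ii),

$$\operatorname{gap}(y)>\tfrac18\big(A-\varepsilon/16\big)=\varepsilon/128 .$$

Finally, substitute $x_i=\kappa x_i'$ on all arcs that are not narrow. The domains become $[-1,1]$ or $[-\rho,\rho]$, so (H2) holds. The corresponding dual components are multiplied by $\kappa$, so (H3) holds by Remark 3. Supports and gaps are unchanged. □

**Corollary 1** *Let $N^*(\varepsilon)$ be the supremum of $N(\varepsilon)$ over all problems satisfying (H1)–(H3). As $\varepsilon\to0$,*

- (i) *$N^*(\varepsilon)\asymp\kappa\rho\,\varepsilon^{-\frac1{\alpha-1}-\frac1\alpha}$ if $a_i=i^{-\alpha}$ with $\alpha>1$;*
- (ii) *$N^*(\varepsilon)\asymp\kappa\rho\log^2(1/\varepsilon)$ if $a_i=\tau^i$ with $0<\tau<1$.*

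*The implied constants depend only on $\alpha$ and on $\tau$, respectively.*

*Proof* In the first case $n(\varepsilon)\asymp\varepsilon^{-1/(\alpha-1)}$ and $m(\varepsilon)\asymp\varepsilon^{-1/\alpha}$. In the second case both are of order $\log(1/\varepsilon)$. Apply Theorem 1 at $\varepsilon/2$ and Theorem 2 at $128\varepsilon$. □

## 6 Minimum cost flows

Consider the minimum cost flow problem of Sect. 8 of [11]. The network is countable and locally finite, supplies are prescribed at the nodes, and the flow on arc $i$ lies in $[0,u_i]$. The costs are convex and continuous, with values in $[0,a_i]$. As in [11], subtracting a feasible flow $\hat x$ turns this into a circulation problem satisfying (H1). Conversely, a circulation problem with costs (6) takes this form after a translation, with $u_i=2b_i$.

If some feasible flow satisfies $\delta\le\hat x_i\le u_i-\delta$ for a fixed $\delta>0$, and $u_i\le U$ for all $i$, then Theorem 1 and Remark 3 give

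$$
N(2\varepsilon)\le268\,(U/\delta)\,n(\varepsilon)\,m(\varepsilon),
$$

whatever the network and the supplies. Without a uniform margin $\delta$ there is no estimate, even if some feasible flow uses exactly half of every capacity.

**Theorem 3** *Let $(a_i)_i$ be nonincreasing and let $\varphi:(0,+\infty)\to[1,+\infty)$ be any nonincreasing function. There is a circulation problem on a connected planar network with degrees at most four, with costs (6) satisfying (H1) and $b_i\le1$, such that $N(\varepsilon)\ge\varphi(\varepsilon)$ for all $0<\varepsilon\le a_4/9$.*

*Proof* Put $A_j:=a_{4j}$ and choose integers $B_j\ge\varphi(A_{j+1}/9)$. Take the block with $s=M=1$, with $\sigma_1=A_j$, with the one-term list $(A_j)$, and with $R=2B_j$. It has $B_j$ narrow arcs. In this block divide $b$ and $x$ by $R$ and multiply $c$ by $R$. Lemma 6 remains true, with potentials multiplied by $R$.

Join the nodes $(0,0)$ of consecutive blocks by arcs with $b=1$, $c=0$ and $x=0$. Give the two arcs of nonzero cost in the $j$th block the indices $4j-2$ and $4j$, and give all other arcs odd indices. Then (H1) holds.

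The sum of the potentials of Lemma 6(i) over the first $J$ blocks has a gradient $y$ with $\sum_i\Delta_i(y_i)\le2\sum_{j>J}A_j$. Hence Lemma 5 applies. By Lemma 6(ii), every $y\in K^\perp$ with fewer than $B_j$ nonzero components has gap at least $A_j/8$. For $A_{j+1}/9<\varepsilon\le A_j/9$ we conclude that $N(\varepsilon)\ge B_j\ge\varphi(\varepsilon)$. □

**Remark 4** This problem satisfies (H1) and (H3) with $\kappa=1$. Rescaling every domain to $[-1,1]$ gives a problem with the same function $N$ that satisfies (H1) and (H2) with $\rho=1$. Thus neither (H2) nor (H3) can be omitted from Theorem 1.

By Theorem 2, planarity and bounded degree do not improve the exponent in Corollary 1(i). The geometry of a full lattice does. We regard $\mathbb Z^d$ as the network with arcs $(v,v+e_j)$, where $v\in\mathbb Z^d$ and $1\le j\le d$.

**Theorem 4** *Let $d\ge2$, $\alpha>1$, $a_i=i^{-\alpha}$ and*

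$$\gamma:=\frac1{\alpha-1}+\frac1{(d-1)\alpha+1}.$$

- (i) *Every circulation problem on $\mathbb Z^d$ that satisfies (H1) and (H2), for some numbering of the arcs, has $N(\varepsilon)\le C\varepsilon^{-\gamma}$ for $0<\varepsilon\le1$, where $C$ depends only on $d,\alpha,\rho$.*
- (ii) *There is one such problem, with $\rho=1$ and costs (6), and a constant $c>0$, such that $N(\varepsilon)\ge c\,\varepsilon^{-\gamma}$ for all sufficiently small $\varepsilon$.*

*Proof* Put $\nu:=d-1+1/\alpha$, so that $\gamma=d/((\alpha-1)\nu)$.

To prove (i), let $n=n(\varepsilon)$ and $1\le m\le n$. We apply Lemma 4 with $\kappa=1$ to the level set decomposition of $\bar y$ given in Remark 3, taking for $u$ the sum of the short terms.

The support of $\nabla\mathbf 1_U$ is the set $\partial U$ of arcs with exactly one end in $U$. Each of the $d$ projections of a finite set $U$ onto a coordinate hyperplane has at most $|\partial U|$ points. The Loomis–Whitney inequality [10] bounds $|U|^{d-1}$ by the product of the sizes of these projections, so $|U|\le|\partial U|^{d/(d-1)}$. The level sets form two chains. Hence the union of those that give short terms has at most $2(3\rho m)^{d/(d-1)}$ nodes, and every arc in $\operatorname{supp}u$ meets this union. Therefore

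$$
N(2\varepsilon)\le n+4d(3\rho m)^{d/(d-1)}+264\rho\,n\,T(m)/\varepsilon .
$$

We have $T(k)\asymp k^{1-\alpha}$ and $n\asymp\varepsilon^{-1/(\alpha-1)}$ for $\varepsilon\le1$. With $m=\lceil n^{(d-1)/\nu}\rceil$, each of the three terms is $O(n^{d/\nu})=O(\varepsilon^{-\gamma})$. This proves (i).

To prove (ii), let $b_i=1$ on all arcs. Let $x$ be the circulation equal to $1$ on the arcs of direction $e_1$ and to $0$ on the others. For $S=2,4,8,\dots$ choose translates $Q_S$ of $\{1,\dots,S\}^d$ such that no arc meets two of them. Put $h_S:=c_0S^{-\alpha\nu}$, where $c_0>0$ will be chosen below. Let $p_S(v):=h_Sv_1$ on $Q_S$, in the coordinates of that cube, and let $p_S:=0$ elsewhere.

Set $\ell_S:=\lfloor S^{1-1/\alpha}\rfloor$. A *cell* is a set of $\ell_S$ arcs of direction $e_1$ inside $Q_S$ whose tails are consecutive in direction $e_2$. Choose

$$q_S:=(S-1)S^{d-2}\lfloor S/\ell_S\rfloor\asymp S^\nu$$

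disjoint cells and mark one arc in each. Let $c_i:=(\nabla p_S)_i$ on the marked arcs and on the arcs of $\partial Q_S$. Let $c_i:=0$ on all remaining arcs.

*Claim 1. For small $c_0$, the arcs can be numbered so that (H1) holds.*

The cube $Q_S$ contributes $O(S^\nu)$ marked arcs with $\|f_i\|=2c_0(S^\nu)^{-\alpha}$, and $2dS^{d-1}$ boundary arcs with $\|f_i\|\le2c_0(S^{d-1})^{-\alpha}$. Summing geometric series shows that $O((c_0/t)^{1/\alpha})$ arcs have $\|f_i\|\ge t$. For small $c_0$, the $k$th largest value of $\|f_i\|$ is therefore at most $(2k)^{-\alpha}$. We give the corresponding arc the index $2k$, and give the arcs of zero cost the odd indices.

*Claim 2. If $y\in K^\perp$ and $|\operatorname{supp}y|<\ell_Sq_S/2$, then $\operatorname{gap}(y)\ge q_Sh_S/4$.*

On every arc meeting $Q_S$ we have $\Delta_i((\nabla p_S)_i)=0$. Summing the potentials over finitely many cubes, and using $\Delta_i(0)\le\|f_i\|$ on the other arcs, shows that Lemma 5 applies.

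At least half of the cells of $Q_S$ contain an arc on which $y$ vanishes. Fix such a cell and let $i$ be its marked arc. Let $\Gamma$ be the set of arcs of direction $e_2$ joining consecutive tails or consecutive heads of the cell. Since $y$ is a gradient, $y_i\le\sum_{k\in\Gamma}|y_k|$. Moreover, $\Delta_i(t)=2\max\{h_S-t,0\}$, and $\Delta_k(t)=|t|$ for $k\in\Gamma$. Consequently

$$h_S\le\Delta_i(y_i)+\sum_{k\in\Gamma}\Delta_k(y_k).$$

Each arc occurs in this inequality for at most two cells. Summing over the cells proves the claim.

Finally, $\ell_Sq_S\asymp S^d$ and $q_Sh_S\asymp S^{-(\alpha-1)\nu}$. For small $\varepsilon$, take the largest $S$ with $q_Sh_S/4>\varepsilon$. Then $S\asymp\varepsilon^{-1/((\alpha-1)\nu)}$, and Claim 2 gives $N(\varepsilon)\ge\ell_Sq_S/2\ge c\,\varepsilon^{-\gamma}$. □

## References

1. Basu, A., Martin, K., Ryan, C.T.: On the sufficiency of finite support duals in semi-infinite linear programming. Oper. Res. Lett. **42**, 16–20 (2014)
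2. Burachik, R.S., Majeed, S.N.: Strong duality for generalized monotropic programming in infinite dimensions. J. Math. Anal. Appl. **400**, 541–557 (2013)
3. Chen, X., Xu, F., Ye, Y.: Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. SIAM J. Sci. Comput. **32**, 2832–2852 (2010)
4. Ekbatani, F., Natura, B., Végh, L.A.: Circuit imbalance measures and linear programming. arXiv:2108.03616 (2021)
5. Ghate, A.: Duality in countably infinite monotropic programs. SIAM J. Optim. **27**, 2010–2033 (2017)
6. Goberna, M.A., Volle, M.: Duality for convex infinite optimization on linear spaces. arXiv:2106.14573 (2021)
7. Hantoute, A., Kruger, A.Y., López, M.A.: Strong duality in infinite convex optimization. arXiv:2507.04217 (2025)
8. Hoffman, A.J., Kruskal, J.B.: Integral boundary points of convex polyhedra. In: Linear Inequalities and Related Systems, pp. 223–246. Princeton University Press, Princeton (1956)
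9. Kuntz, J., Thomas, P., Stan, G.-B., Barahona, M.: Approximations of countably-infinite linear programs over bounded measure spaces. arXiv:1810.03658 (2018)
10. Loomis, L.H., Whitney, H.: An inequality related to the isoperimetric inequality. Bull. Am. Math. Soc. **55**, 961–962 (1949)
11. Luc, D.T., Volle, M.: Duality for extended infinite monotropic optimization problems. Math. Program. **189**, 409–432 (2021)
12. Mirrokni, V., Paes Leme, R., Vladu, A., Wong, S.C.: Tight bounds for approximate Carathéodory and beyond. arXiv:1512.08602 (2015)
13. Minty, G.J.: Monotone networks. Proc. R. Soc. Lond. A **257**, 194–212 (1960)
14. Nourollahi, S., Ghate, A.: Duality in convex minimum cost flow problems on infinite networks and hypernetworks. Networks **70**, 98–115 (2017)
15. Pisier, G.: Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle 1980–1981, Exp. V. École Polytechnique, Palaiseau (1981)
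16. Rockafellar, R.T.: The elementary vectors of a subspace of $R^N$. In: Combinatorial Mathematics and Its Applications, pp. 104–127. University of North Carolina Press, Chapel Hill (1969)
17. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
18. Rockafellar, R.T.: Network Flows and Monotropic Optimization. Wiley, New York (1984)
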